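# Quasi-polynomial exact algorithm for trembling-hand equilibria with ranked mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibrium selected by trembling-hand perfection depends on how likely the possible mistakes are relative to one another. Known polynomial-time algorithms for extensive-form perfect equilibria take all trembles to be low powers of one parameter. They cannot express a ranking in which each mistake is rarer than every combination of those before it, because such probabilities need exponentially many bits. We give a deterministic exact algorithm for linear programs with $k$ ranked trembles, each perturbing a single coefficient. It runs in time $k^{O(\log k)}$ times a polynomial in the input size, and needs no nondegeneracy assumption. In two-player zero-sum games with perfect recall, it finds an extensive-form perfect equilibrium for any prescribed ranking of the mistakes in quasi-polynomial time. We also prove that this equilibrium problem is at least as hard as solving parity games.

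## 1 Introduction

An *extensive-form perfect equilibrium (EFPE)* [Selten, 1975] is a limit of equilibria of games in which every action must receive some small probability, its *tremble*. Selten's definition lets the trembles vanish at different rates, and the rates matter. They determine what a player believes after an unexpected move, and which mistakes of the opponent she prepares to exploit.

Farina, Gatti and Sandholm [2018] made these equilibria practical to compute in zero-sum games through *trembling linear programs (TLPs)*, whose coefficients are polynomials in one vanishing parameter. Their EFPE formulation gives every action the same tremble. However, a player who wants to profit from mistakes may well regard some as far more plausible than others.

We study the case in which this knowledge is a strict ranking, in the spirit of lexicographic beliefs [Blume *et al.*, 1991]. For $0<\eta<1$, call a positive vector $\epsilon=(\epsilon_1,\dots,\epsilon_k)$ *$\eta$-separated* if

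$$\epsilon_e\le \eta\,\epsilon_1\cdots\epsilon_{e-1}\qquad(e=1,\dots,k).$$

We want the limit of optimal play as $\eta\downarrow0$. Since $\epsilon_k\le\eta^{2^{k-1}}$, substituting small numbers for the trembles is no longer efficient.

### 1.1 Prior state of the art

In two-player zero-sum games, polynomial-time algorithms are known for quasi-perfect equilibria [Miltersen and Sørensen, 2010], EFPEs [Farina and Gatti, 2017] and extensive-form proper equilibria [Ganzfried, 2026]. They do not take a ranking of the above kind as input. The TLP algorithm of Farina *et al.* [2018] does apply with $\epsilon_e=\eta^{2^{e-1}}$, but its time bound is polynomial in the degree, hence exponential in $k$.

One can instead treat the trembles as infinitesimals in an ordered field [Jeroslow, 1973]. The best general bound we know for this approach comes from randomized pivoting, which takes $2^{\tilde O(\sqrt n)}$ expected pivots in dimension $n$ [Kalai, 1992; Matoušek *et al.*, 1996].

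Linear programs with widely separated coefficients can encode parity and mean-payoff games [Schewe, 2009; Akian *et al.*, 2012]. Parity games are solvable in quasi-polynomial time [Calude *et al.*, 2017], and a recent preprint obtains such a bound for mean-payoff parity games [OpenAI, 2026]. In those games only orders of magnitude matter. Our problem also contains all of ordinary linear programming, including the exact cancellations that trembles are meant to resolve.

### 1.2 Our contributions

We solve every linear program with $k$ ranked trembles, each occurring in one coefficient, in time $k^{O(\log k)}$ times a polynomial (Theorem 3). Every numerical LP that the algorithm solves has polynomial size. There are two steps.

First, feasibility is a nested fixed point of a monotone map that an ordinary LP evaluates (Section 4). Known black-box versions of the parity game algorithms then apply.

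Second, we reduce optimization to polynomially many feasibility queries (Section 5). This is the main technical step. The usual reduction, which joins the primal and the dual, fails because it uses every tremble twice. Our recursion removes one tremble at a time and can branch four ways. We show that it has at most $(k+1)^2$ leaves.

This yields a quasi-polynomial algorithm for EFPEs with ranked mistakes in two-player zero-sum games with perfect recall (Corollary 4). A polynomial algorithm for that problem would also solve parity games in polynomial time (Theorem 12).

## 2 Extensive-form games and ranked trembles

Consider a two-player zero-sum game with perfect recall and rational data, given in sequence form [von Stengel, 1996]. Player $i$ chooses a realization plan $r_i\ge0$ with $F_ir_i=f_i$, and Player 1 receives $r_1^\top Ur_2$.

A *ranking* numbers all actions of both players from $1$ to $k$, with actions at different information sets counted separately. In the perturbed game $\Gamma(\epsilon)$, action $e$ must have probability at least $\epsilon_e$. If $e$ extends sequence $q$, this reads $r_i(qe)-\epsilon_er_i(q)\ge0$. We collect these constraints as $R_i(\epsilon)r_i\ge0$.

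**Definition 1.** A *ranked EFPE* is a limit point, as $\eta\downarrow0$, of behavioral Nash equilibria of games $\Gamma(\epsilon)$ with $\eta$-separated $\epsilon$.

Every ranked EFPE is an EFPE. Dualizing Player 2's best-response problem shows that Player 1's equilibrium plans in $\Gamma(\epsilon)$ are the optimal $r_1$ in

$$\max\ f_2^\top v\quad\text{s.t.}\quad F_2^\top v+R_2(\epsilon)^\top z\le U^\top r_1,\quad F_1r_1=f_1,\quad R_1(\epsilon)r_1\ge0,\quad r_1,z\ge0.\tag{1}$$

Each tremble occurs once in (1), in an inequality, where it multiplies a nonnegative variable.

## 3 Ranked trembling linear programs and their limit solutions

A *ranked TLP* has the form

$$\max\ c^\top x\quad\text{s.t.}\quad A(\epsilon)x\le b,\quad x\ge0,\qquad A(\epsilon)=A-\sum_{e=1}^k\sigma_e\epsilon_e\mathbf 1_{i_e}\mathbf 1_{j_e}^\top.$$

Here $A,b,c$ are arbitrary rational data, $\sigma_e=\pm1$, and $\mathbf 1_i$ is a unit vector. Trembles in $b$ or $c$ can be moved into $A$ by adding variables. Let $L$ be the input length, and assume $k\ge2$ in asymptotic bounds.

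Let $K_e=\mathbb Q(\epsilon_1,\dots,\epsilon_e)$ and $K=K_k$. We order these fields by making $\epsilon_e$ positive and smaller than every positive element of $K_{e-1}$. LP duality holds over $K$, as it does over any ordered field. Proofs are collected in Appendix A.

**Lemma 2.** There is $\eta^*=2^{-\mathrm{poly}(L)}$ such that, for every $\eta^*$-separated $\epsilon$, the numerical LP has the same primal-feasible bases and the same dual-feasible bases as the LP over $K$.

A basis that is optimal over $K$ is therefore *stable*: it is optimal for all sufficiently separated trembles.

**Theorem 3.** A deterministic algorithm running in time $k^{O(\log k)}\mathrm{poly}(L)$ decides whether a ranked TLP is infeasible, unbounded or solvable for $\eta^*$-separated $\epsilon$. In the last case it returns the support, including slack variables, of a vertex $x(\epsilon)$ that is optimal for all such $\epsilon$. It also returns the exact limits as $\eta\downarrow0$, rational or $+\infty$, of the coordinates of $x(\epsilon)$ and of their ratios with nonzero denominator.

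**Corollary 4.** Given a two-player zero-sum game with perfect recall and any ranking, with input length $L$, a ranked EFPE can be computed exactly in deterministic time $L^{O(\log L)}$.

## 4 A support oracle

By a *cone* we mean the set of nonnegative solutions, over $K$, of homogeneous linear equations. Its *support* is the set of coordinates that are positive somewhere on it. A single vector of the cone attains this support. We write $h(z)$ for coordinate $h$ of a vector $z$.

A *link* of rank $e$ is an equation $h_e=\epsilon_et_e$ between two distinct coordinates, its *head* $h_e$ and its *tail* $t_e$. A *support query* asks for the support of a cone defined by rational equations and at most one link of each rank.

**Lemma 5.** Let $C'$ be a cone defined over $K_{r-1}$. Put $C=C'\cap\{h=\epsilon_rt\}$ and $C_0=C'\cap\{h=0\}$.

1. If $t\in\operatorname{supp}C_0$ and $h\in\operatorname{supp}C'$, then $\operatorname{supp}C=\operatorname{supp}C'$ and $\operatorname{span}C=\operatorname{span}C'\cap\{h=\epsilon_rt\}$.
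2. Otherwise $C=C'\cap\{h=t=0\}$.

Applying this lemma recursively takes exponential time, but the recursion is monotone. Number the links of the query $1,\dots,k$ by rank. For sets of coordinates $X_1,\dots,X_{2k}$, let $\Phi(X_1,\dots,X_{2k})$ be the support of the rational cone obtained by replacing each link $e$ with

$$h_e=0\ \text{ unless }t_e\in X_{2e-1},\qquad t_e=0\ \text{ unless }h_e\in X_{2e}.$$

The map $\Phi$ is monotone and is computed by ordinary linear programming. Write $\mu$ and $\nu$ for least and greatest fixed points.

**Theorem 6.** The answer to a support query is

$$\nu X_{2k}.\,\mu X_{2k-1}.\cdots\nu X_2.\,\mu X_1.\ \Phi(X_1,\dots,X_{2k}).$$

It can be computed in time $k^{O(\log k)}$ times a polynomial in the size of the query.

The time bound uses the following published result, which builds on Calude *et al.* [2017].

**Fact** [Hausmann and Schröder, 2021; Arnold *et al.*, 2021]. For a monotone map $(2^S)^m\to2^S$ given as a black box, any nesting of its $m$ least and greatest fixed points can be computed deterministically with $(m|S|)^{O(\log(m|S|))}$ evaluations and additional operations.

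## 5 An algorithm for finding a limit solution

### 5.1 Sound pairs

Consider primal vectors $p=(x_0,x,w,\alpha)$ and dual vectors $d=(y_0,y,s,\beta)$ satisfying

$$w=bx_0-Ax+\sum_e\sigma_e\alpha_e\mathbf 1_{i_e},\qquad s=A^\top y-cy_0-\sum_e\sigma_e\beta_e\mathbf 1_{j_e}.\tag{2}$$

The primal links are $\alpha_e=\epsilon_ex_{j_e}$, and the dual links are $\beta_e=\epsilon_ey_{i_e}$. For $i,j\ge1$, the coordinates $x_j,s_j$ are *partners*, and so are $w_i,y_i$. The *gap* is the bilinear form

$$G(p,d)=x^\top s+w^\top y.$$

It is nonnegative on nonnegative vectors. It vanishes on them exactly when their supports are *complementary*, meaning that they contain no two partners.

A primal *side* $(Z,E,g)$ consists of a set $Z$ of coordinates forced to zero, a set $E$ of enforced links, and an *anchor* coordinate $g$. Its cone $C$ is defined by (2), $Z$ and $E$. Its *directions* are the vectors of $\operatorname{span}C$ with $g=0$. To *release* a link is to remove it from $E$. A vector *uses* a link if the link is enforced and its tail is positive in that vector. Dual sides are defined in the same way and marked by asterisks.

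**Definition 7.** A primal side and a dual side form a *sound pair* if:

- **(S1)** $G$ vanishes on every primal direction paired with every dual direction.
- **(S2)** There is a *witness*: $p\in C$ and $d\in C^*$ with $g(p)>0$, $g^*(d)>0$ and $G(p,d)=0$.
- **(S3)** If $e\in E\cap E^*$, then $w_{i_e}\notin Z$ and $s_{j_e}\notin Z^*$. No anchor is a slack ($w_i$ or $s_j$) or the head of an enforced link.

The *initial pair* has empty zero sets, enforces all links, and has anchors $x_0,y_0$. There $G=x_0b^\top y-y_0c^\top x$. Hence it is sound whenever the LP over $K$ has an optimum, and its witnesses are the optimal primal and dual solutions, up to scaling.

**Lemma 8.** For a sound pair with witness $(p,d)$, the cones $\{p'\in C:G(p',d)=0\}$ and $\{d'\in C^*:G(p,d')=0\}$ do not depend on the witness. Their supports $B$ and $N$ are complementary and contain the supports of every witness. If no link is enforced, ordinary linear programming finds $B$ and $N$.

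To *solve* a sound pair is to find $(B,N)$.

Candidate answers can be checked. Given complementary sets $(B',N')$, the *primal test* asks whether $C$ has a vector supported in $B'$ with $g>0$. The *dual test* is analogous. Each is one support query. If both pass, they give the supports of a witness, and two more queries give $(B,N)$.

### 5.2 Removing the rarest tremble

The procedure SOLVE takes a sound pair. If no link is enforced, it applies Lemma 8.

Otherwise let $r$ be the largest enforced rank, with head $h$ and tail $t$ on the side under discussion. For a side that enforces $r$, let $C'$ be its cone with that link released, and let $C_0=C'\cap\{h=0\}$.

**Step 1.** If a side enforces $r$ but $t\notin\operatorname{supp}C$, release the link and add $h,t$ to $Z$. This does not change the cone. Call a side *open* if it still enforces $r$. If neither side is open, solve the resulting pair recursively and return its answer.

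**Step 2.** Suppose exactly one side is open, and its $C_0$ contains a vector with $g=0$ and $t>0$ that is complementary to the whole cone of the other side. Release link $r$ and solve the resulting pair recursively. Apply the tests of the current pair to the answer, and return $(B,N)$.

**Step 3.** Otherwise, the call is *backward* if some open side has $g\notin\operatorname{supp}C_0$, and *forward* if none does. Each open side has two *layers*:

| | Layer 0 | Layer 1 |
|---|---|---|
| Forward | $(Z\cup\{h\},\,E\setminus\{r\},\,g)$ | $(Z,\,E\setminus\{r\},\,h)$ |
| Backward | $(Z\cup\{h,g\},\,E\setminus\{r\},\,t)$ | $(Z,\,E\setminus\{r\},\,g)$ |

A side that is not open has only layer 0, which is the side itself.

*Cell* $(u,v)$ pairs primal layer $u$ with dual layer $v$, and its solution is denoted $(B_{uv},N_{uv})$. It is modified by the solutions of earlier cells as follows.

- If $u=1$, release the primal links with tail in $B_{0v}$, and force the partners of $B_{0v}$ to zero on the dual side.
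- If $v=1$, release the dual links with tail in $N_{u0}$, and force the partners of $N_{u0}$ to zero on the primal side.

**Step 4.** Start with $u=v=0$ and repeat the following.

1. Recursively solve, in increasing order, the unsolved cells $(u',v')$ with $u'\le u$ and $v'\le v$.
2. Apply the tests of the current pair to $(B_{uv},N_{uv})$. If both pass, return $(B,N)$.
3. Set $u=1$ if the primal test failed, and $v=1$ if the dual test failed.

Intuitively, layer 0 holds the part of a solution that dominates as $\epsilon_r\downarrow0$, and layer 1 adds the correction. In a backward call, the normalized solution tends to infinity and its dominant part is a ray.

### 5.3 Correctness and number of subproblems

Let $(p,d)$ be a witness. If the primal side is open, let $p^0$ be a vector of largest support among those of $C_0$ supported in $\operatorname{supp}p$. Otherwise let $p^0=p$. Put $p^1=p$, and define $d^0,d^1$ likewise.

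**Lemma 9.** At Step 3, every witness can be replaced by one that uses the same links and has the following property. In a forward call, $g(p^0)>0$ and $g^*(d^0)>0$. In a backward call, on each open side the witness uses link $r$, and its layer-0 vector has anchor zero and $t>0$.

**Lemma 10.** For any witness as in Lemma 9, every cell $(u,v)$ reached in Step 4 is sound and has witness $(p^u,d^v)$. A side enters layer 1 only if its witness vector uses link $r$. Step 4 ends within three rounds.

The links used by $p^0$ are released in layer 1. The two layers therefore divide the links of the witness between them, and this bounds the recursion.

**Theorem 11.** SOLVE solves every sound pair. If some witness uses $\pi$ primal links and $\pi^*$ dual links, the recursion has at most $(\pi+1)(\pi^*+1)$ leaves. In particular, SOLVE needs $O(k^3)$ support queries and polynomial additional time.

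## 6 Ranked mistakes encode parity games

A *parity game* is played on a finite directed graph without dead ends. Each vertex has an integer priority and belongs to Eve or Adam, who chooses the next edge there. Eve wins if the largest priority visited infinitely often is even.

**Theorem 12.** Deciding the winner of a parity game reduces in polynomial time to computing any ranked EFPE of a two-player zero-sum game with perfect recall. The game has depth at most five, no chance moves, and payoffs in $\{-1,0,1\}$.

The linear inequalities in the proof follow the idea of Schewe [2009]. The new point is that the players' own trembles can supply the widely separated coefficients.

## 7 Conclusions

Ranked trembles are exponentially long as numbers, yet their effect on an optimal solution can be determined with quasi-polynomially many ordinary LPs. The only superpolynomial step is the evaluation of nested fixed points, so any faster black-box algorithm for that task improves Theorem 3.

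Our results are theoretical. They require a strict ranking and one coefficient per tremble, and do not cover rankings with arbitrary ties.

## A Proofs

### A.1 Support oracle

**Proof of Lemma 5.** The cone $C'$ has finitely many generators over $K_{r-1}$.

In case 1, choose $z\in C'$ of largest support and $z_0\in C_0$ with $t(z_0)>0$, both over $K_{r-1}$. Then

$$\lambda=\frac{h(z)-\epsilon_rt(z)}{\epsilon_rt(z_0)}>0,$$

and $z+\lambda z_0$ satisfies the link. So the hyperplane of the link meets the relative interior of $C'$, which gives both claims.

In case 2, if $h\notin\operatorname{supp}C'$, the link forces $t=0$. If $t\notin\operatorname{supp}C_0$, every generator with $t>0$ has $h>0$. Then $h\ge\gamma t$ on $C'$ for some positive $\gamma\in K_{r-1}$. Since $\epsilon_r<\gamma$, the link again forces $h=t=0$. ∎

**Proof of Theorem 6.** We claim that taking the $2e$ innermost fixed points gives the support of the cone with links $1,\dots,e$ and with the zero conditions set by the remaining arguments. For $e=0$ this is the definition of $\Phi$.

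For the inductive step, fix the arguments beyond $X_{2e}$. Let $C'$ have their zero conditions and the links below $e$. Iterate $X_{2e}$ downward from the full set, and for each of its values iterate $X_{2e-1}$ upward from the empty set.

The first inner iteration ends at $\operatorname{supp}C'$ if $t_e\in\operatorname{supp}C_0$, and at $\operatorname{supp}C_0$ otherwise. Its result contains $h_e$ exactly in case 1 of Lemma 5, and then the outer iteration stops at $\operatorname{supp}C'$. In case 2, the next outer round imposes $t_e=0$, and both iterations stop at $\operatorname{supp}(C'\cap\{h_e=t_e=0\})$. Lemma 5 now gives the claim.

The map $\Phi$ reads only heads and tails. To decide whether a coordinate is in the support, we can therefore restrict all sets to that coordinate and the at most $2k$ heads and tails. Apply the Fact with $|S|\le2k+1$ and $m=2k$, once for each coordinate. ∎

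### A.2 The recursion

**Proof of Lemma 8.** Scale the witness so that $g(p)=g^*(d)=1$. For $p'\in C$ and $d'\in C^*$, apply (S1) to $p'-g(p')p$ and $d'-g^*(d')d$. This gives

$$G(p',d')=g(p')\,G(p,d')+g^*(d')\,G(p',d).\tag{3}$$

Thus $G$ vanishes on the product of the two cones in the statement. Both terms in (3) are nonnegative, so every witness lies in these cones. It follows that the cones defined by any witness contain those defined by any other.

Without links, $C$ and $C^*$ are rational. Choose a rational $d'\in C^*$ with $g^*(d')=1$, and minimize $G(p',d')$ over $p'\in C$ with $g(p')=1$. By (3), a minimizer has $G(p',d)=0$. Minimizing $G(p',\cdot)$ on the dual side then yields a witness, from which further LPs give $B$ and $N$. ∎

In what follows, case 1 of Lemma 5 holds on every open side. We also use this observation: *if $p$ uses link $r$, then $t(p^0)>0$, and otherwise $p^0$ has the same support as $p$.* The first part is Lemma 5 applied to the face of $C'$ supported in $\operatorname{supp}p$. The second is immediate from the definition.

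**Lemma 13.** Suppose each open side has a vector $a\in\operatorname{span}C'$ with $h(a)=1$ and $g(a)=0$. Let $\Delta=\operatorname{span}C'\cap\{h=g=0\}$ on an open side, and let $\Delta$ be the space of directions on a side that is not open. Then $G$ vanishes on $\Delta\times\Delta^*$. The hypothesis holds in every forward call.

*Proof.* The spaces have bases over $K_{r-1}$, and $a$ can be chosen over $K_{r-1}$. For a basis vector $\delta$ on an open side, put

$$\delta(\epsilon_r)=(1-\epsilon_rt(a))\,\delta+\epsilon_rt(\delta)\,a.$$

This vector satisfies link $r$ and has $g=0$, so it is a direction by Lemma 5. On a side that is not open, put $\delta(\epsilon_r)=\delta$.

By (S1), $G(\delta(\epsilon_r),\delta^*(\epsilon_r))=0$. This is a polynomial in the indeterminate $\epsilon_r$ over $K_{r-1}$, so its constant term $G(\delta,\delta^*)$ is zero.

In a forward call, obtain $a$ from a vector of $C'$ with $h=1$ by subtracting a multiple of a vector of $C_0$ with $g>0$. ∎

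**Proof of Lemma 9.** *One open side.* Say it is the primal. In a backward call, $g$ vanishes on $C_0$. Hence $p\notin C_0$, so $p$ uses link $r$ and $t(p^0)>0$.

In a forward call, suppose $g(p^0)=0$. Then $p$ uses link $r$, so $t(p^0)>0$. By Lemma 13, $G(p^0,\cdot)$ vanishes on all dual directions. It also vanishes at $d$, hence on all of $C^*$. Then Step 2 would have applied, a contradiction.

*Two open sides.* Exchanging the sides if necessary, assume $\sigma_r=1$. Let $a$ have $\alpha_r=w_{i_r}=1$, and let $a^*$ have $\beta_r=1$ and $s_{j_r}=-1$, with all other coordinates zero. Both satisfy (2) and all links below $r$.

By (S3), their anchors vanish and $a\in C'$. Also by (S3), $d'-h^*(d')a^*\in C_0^*$ for every $d'\in C'^*$. In particular, $a^*\in\operatorname{span}C'^*$ and $g^*\in\operatorname{supp}C_0^*$.

Lemma 13 therefore applies. Since $G(\cdot,a^*)=-t$ and $G(a,\cdot)=t^*$, it gives the following for $z\in C_0$ with $g(z)=0$ and $z^*\in C_0^*$ with $g^*(z^*)=0$:

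$$G(z,\cdot)=\kappa\,g^*-t(z)\,h^*\quad\text{on }C'^*,\tag{4}$$

$$G(\cdot,z^*)=\kappa^*g+t^*(z^*)\,h\quad\text{on }C'.\tag{5}$$

The scalars $\kappa$ and $\kappa^*$ depend on $z$ and $z^*$, respectively.

Suppose first that $g(p^0)=0$. Then $p$ uses link $r$ and $t(p^0)>0$. Take $z=p^0$ in (4). Since $G\ge0$ and $h^*$ is positive somewhere on $C'^*$, we get $\kappa>0$. Now $G(p^0,d^0)=0$ forces $g^*(d^0)=0$, so $d$ uses link $r$ and $t^*(d^0)>0$.

Take $z^*=d^0$ in (5) and evaluate at $p$. This gives $\kappa^*<0$, and nonnegativity of $G$ then forces $g=0$ on $C_0$. So the call is backward and the stated property holds.

Suppose next that $g(p^0)>0$. Then the call is forward, and we are done unless $g^*(d^0)=0$. In that case $d$ uses link $r$ and $t^*(d^0)>0$. Take $z^*=d^0$ in (5). Evaluating at $p^0$ gives $\kappa^*=0$, and evaluating at $p$ gives $h(p)=0$. Hence $x_{j_r}=t(p)=0$.

The set $T=\operatorname{supp}d\cup\{s_{j_r}\}$ is therefore complementary to $\operatorname{supp}p$. The face of $C'^*$ supported in $T$ contains $d$ and $\tilde d=d-h^*(d)a^*$, so its support is $T$. By Lemma 5, some vector of $C^*$ has support $T$. Replace $d$ by it. The new witness uses the same links, and $g^*(d^0)>0$ because $\tilde d\in C_0^*$ and $g^*(\tilde d)>0$. ∎

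**Proof of Lemma 10.** In a forward call, take $\Delta,\Delta^*$ from Lemma 13. In a backward call, let them be the direction spaces of the current pair. Either way, $G$ vanishes on $\Delta\times\Delta^*$.

On either side, the directions of layer 0 lie in $\Delta$. In the backward case this holds because on an open side they have $h=t=g=0$, so Lemma 5 applies. The directions of layer 1 lie in $\Delta+Kp^0$. Indeed, by Lemma 9 we can subtract a multiple of $p^0$ to make $g=0$ in a forward call, or to restore link $r$ in a backward call.

We now argue by induction over the cells reached, treating the primal side. The dual side is symmetric.

*Tests.* Suppose cell $(u,v)$ has witness $(p^u,d^v)$, so that $\operatorname{supp}p^u\subseteq B_{uv}$. The primal test then passes if $u=1$ or if $p$ does not use link $r$. Thus layer 1 is entered only when $p$ uses link $r$. Every failed round increases $u$ or $v$, so there are at most three rounds.

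*(S2).* By Lemma 9 and the preceding paragraph, $p^u$ lies in layer $u$ and has positive anchor. Releasing links keeps it feasible. If $v=1$, then $p^u$ is part of a witness of cell $(u,0)$, so it vanishes on the partners of $N_{u0}$. Finally, $G(p^u,d^v)=0$ because the supports lie in those of $p$ and $d$.

*(S3).* A slack $w_{i_e}$ is newly forced to zero only if $y_{i_e}\in N_{u0}$, and then dual link $e$ is released. Each new anchor is a tail or the head of the released link $r$.

*(S1).* We first account for the links released when $u=1$. Cell $(0,v)$ has a primal vector $\hat z\in C'$ with support $B_{0v}$. Let $e\in E\setminus\{r\}$ have its tail in $B_{0v}$, and differentiate the rational functions in $\hat z$ with respect to $\epsilon_e$.

The vector $\partial\hat z/\partial\epsilon_e$ is supported in $B_{0v}$. It satisfies (2) and every link in $E\setminus\{r,e\}$, and its value of $h_e-\epsilon_et_e$ is $t_e(\hat z)\ne0$. So any primal vector of cell $(1,v)$ can be moved into $C'$ by adding a combination of these derivatives and a large multiple of $\hat z$.

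The added vectors have layer-1 anchor zero, since layer 0 forces that coordinate to zero. Hence every primal direction of cell $(u,v)$ has the form $\delta=\bar\delta+\xi$ with $\bar\delta\in\Delta$. Here $\xi=0$ if $u=0$, and $\xi$ is supported in $B_{0v}\supseteq\operatorname{supp}p^0$ if $u=1$.

Likewise every dual direction is $\delta^*=\bar\delta^*+\xi^*$ with $\bar\delta^*\in\Delta^*$. Here $\xi^*=0$ if $v=0$, and $\xi^*$ is supported in $N_{u0}$ if $v=1$. Then

$$G(\delta,\delta^*)=G(\bar\delta,\bar\delta^*)+G(\xi,\delta^*)+G(\delta,\xi^*)-G(\xi,\xi^*).$$

The first term is zero. The next two vanish because of the partners forced to zero in the cell. The last is present only in cell $(1,1)$. There it vanishes because Lemma 8 gives $B_{01}\subseteq B_{00}$ and $N_{10}\subseteq N_{00}$, and $B_{00},N_{00}$ are complementary. ∎

**Proof of Theorem 11.** Induct on the largest enforced rank. The base case is Lemma 8, and Step 1 preserves soundness and witnesses.

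In Step 2, the vector found violates link $r$. By Lemma 5, releasing the link enlarges the direction space only by multiples of that vector, whose gap with the other cone is zero. So the new pair is sound. Every old witness remains a witness and uses no more links than before. In particular, both tests pass on the recursive answer.

Lemma 10 gives correctness of Steps 3 and 4. To count leaves, apply Lemma 9 to the given witness. Let $\pi_0$ be the number of links below $r$ used by $p^0$, so $\pi_0\le\pi$.

If primal layer 1 is entered, then $p$ uses link $r$. That link and all links used by $p^0$ are released in every cell $(1,v)$. There $p^1$ uses at most $\pi_1=\pi-1-\pi_0$ links. Summing over the layers entered gives $\sum_u(\pi_u+1)\le\pi+1$, and likewise for the dual. By induction, the number of leaves is at most

$$\sum_{u,v}(\pi_u+1)(\pi_v^*+1)\le(\pi+1)(\pi^*+1)\le(k+1)^2.$$

The recursion has depth at most $k$, and each call makes $O(1)$ support queries. ∎

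### A.3 Limit solutions

**Proof of Lemma 2.** By Cramer's rule, primal and dual feasibility of a basis depend only on the signs of minors of

$$\begin{pmatrix}A(\epsilon)&I&b\\c^\top&0&0\end{pmatrix}.$$

Each tremble occurs in one entry, so each minor is multilinear in $\epsilon$, with rational coefficients of polynomial bit length.

Take two distinct multilinear monomials, and let $e$ be the largest index on which they differ. For $\eta$-separated $\epsilon$, the one containing $\epsilon_e$ is at most $\eta$ times the other. Over $K$, it is infinitesimal relative to the other. There are at most $2^k$ monomials, so for $\eta\le2^{-\mathrm{poly}(L)}$ the same term determines the sign in both settings. ∎

**Proof of Theorem 3.** Two support queries decide primal and dual feasibility over $K$. If both hold, run SOLVE on the initial pair.

Starting from $B$, force coordinates to zero one at a time whenever $x_0$ remains in the support. The resulting face is a single ray. Otherwise, moving along a direction with $x_0=0$ would zero another coordinate. Its vector with $x_0=1$ is an optimal vertex over $K$. By Lemma 2 and its proof, this vertex is optimal, with the same support, for every $\eta^*$-separated $\epsilon$.

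A ratio of two coordinates of this vector is a ratio of minors, up to sign. By the proof of Lemma 2, its limit is $0$, $+\infty$, or a ratio of two coefficients of polynomial bit length. Over $K$, the ratio is correspondingly infinite or infinitesimally close to that limit.

One support query, with an added rational equation and slack, compares the ratio with any rational number. Binary search followed by continued-fraction rounding thus recovers the limit in polynomially many queries. Theorems 6 and 11 give the time bound. ∎

**Proof of Corollary 4.** The free variables and equalities of (1) involve no trembles, so splitting them gives a ranked TLP. Apply Theorem 3 to it and to the corresponding program of Player 2. For sufficiently separated $\epsilon$, the two optimal plans form an equilibrium of $\Gamma(\epsilon)$. All their entries are positive, and the limits of the ratios $r_i(qe)/r_i(q)$ form a ranked EFPE. ∎

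### A.4 Parity games

**Proof of Theorem 12.** We use positional determinacy of parity games [Emerson and Jutla, 1991].

*Preprocessing.* Let $v_0$ be the initial vertex. Add a vertex of new largest even priority whose only successor is $v_0$. Subdivide every original edge by an Adam vertex of smallest priority, from which he may also move to the added vertex.

If Eve won from $v_0$, she still does. If Adam won from $v_0$, he now wins everywhere by restarting once. So it suffices to decide whether Eve wins from *some* vertex. Number the vertices $1,\dots,n$ by nondecreasing priority, and call each even or odd according to its priority.

*A linear system.* Let $\epsilon$ be $\eta$-separated with $\eta<n^{-n}$. For variables $x_v,z_v\ge0$, impose:

- $\sum_{v\to u}x_u-z_v\ge0$ if $v$ belongs to Eve;
- $x_u-z_v\ge0$ for every edge $v\to u$ if $v$ belongs to Adam;
- $z_v-\epsilon_vx_v\ge0$ if $v$ is even;
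- $\epsilon_vz_v-x_v\ge0$ if $v$ is odd.

We claim that a nonzero solution exists exactly when Eve wins somewhere. Put $\theta_v=1/\epsilon_v$ for even $v$ and $\theta_v=\epsilon_v$ for odd $v$. Along a simple cycle, $\prod\theta_v\ge1/\eta$ if the highest vertex is even, and $\prod\theta_v\le\eta$ if it is odd.

A nonzero solution has some $x_v>0$. From there, let Eve always move to a successor with largest $x_u$. Every move $v\to u$ then satisfies $0<x_v\le n\theta_vx_u$. Every reachable simple cycle has $\prod\theta_v\ge n^{-n}$, so its highest vertex is even and Eve wins.

Conversely, restrict the graph to Eve's winning region and her positional winning strategy. All its cycles have $\prod\theta_v>1$. Let $x_v$ be the minimum, over finite paths from $v$, of the product of $\theta$ over all vertices of the path but the last. This minimum is attained and positive. Put $z_v=x_v/\theta_v$, and set all variables outside the region to zero. This is a nonzero solution.

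*The game.* Player 1 first publicly enters or quits. After quitting, she chooses between payoff $0$ and a *slip* with payoff $-1$.

After entering, she secretly picks a variable, and Player 2 picks a constraint without observing any of her choices. She receives the coefficient of her variable in that constraint at $\epsilon=0$, with two modifications.

- After picking $x_v$ with $v$ even, she chooses whether to slip. Slipping costs her $1$ against the constraint $z_v-\epsilon_vx_v\ge0$.
- After picking the constraint $\epsilon_vz_v-x_v\ge0$, Player 2 chooses whether to slip. Slipping pays her $1$ if she picked $z_v$.

The game has the stated depth and payoffs. Give the slip of vertex $v$ rank $v$, and the slip after quitting rank $n+1$. Rank all other actions later, in any order.

*The values.* First ignore the trembles of rank above $n+1$. Slipping never helps, so each player can set every slip to its minimum probability. Quitting then has value $-\epsilon_{n+1}$. Entering has the value $V$ of the matrix game formed by the coefficients of the linear system.

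If Eve wins somewhere, a normalized solution shows $V\ge0$. Otherwise $V<0$. In that case $V$ is a ratio of multilinear minors in $\epsilon_1,\dots,\epsilon_n$. The proof of Lemma 2 then gives $V\le-\gamma\,\epsilon_1\cdots\epsilon_n\le-\gamma\,\epsilon_{n+1}/\eta$ for small $\eta$, where $\gamma>0$ depends only on the game.

Restoring the other trembles changes both values by $O(\eta\,\epsilon_{n+1})$. For small $\eta$, entering is therefore strictly better if Eve wins somewhere, and strictly worse otherwise.

Both subgames are reached with positive probability in $\Gamma(\epsilon)$. So every equilibrium attains their values and puts minimum probability on the worse root action. Hence every ranked EFPE enters with probability $1$ if Eve wins the original game from $v_0$, and with probability $0$ if she does not. ∎
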